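# FINITE TERMINATION OF A GLOBAL METHOD FOR CONVEX MAXIMIZATION AND CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Enkhbat's method maximizes a strongly convex function by linearizing it at all points of the current level surface. We ask for which objectives on $\mathbb R^n$, $n\ge2$, the method, with its subproblems solved exactly, stops on every compact set. A twice differentiable objective has this property if and only if its level surfaces are concentric homothetic ellipsoids, and then one step suffices. For any other twice differentiable objective, and any continuous positive rescaling of the linearizations, the method runs forever on some linear control problem with a scalar control. For piecewise quadratic objectives, differentiable or not, we give a necessary and sufficient condition in terms of the minima of the pieces. It shows that twice differentiability cannot be weakened to Lipschitz continuity of the gradient.

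**Keywords and phrases.** Convex maximization, optimal control, finite termination, level surface, piecewise quadratic function.

2020 Mathematics Subject Classification. Primary 90C26; Secondary 52A41, 49M05, 65K05.

**1. Introduction.** Enkhbat [4, 5] turned Strekalovsky's global optimality condition [9] into a method for maximizing a strongly convex function over a compact set. In [5], the method is shown to produce a maximizing sequence and is tested on three control problems, all with the terminal functional $\|x\|^2$. For this functional, the first step already finds a global maximizer. Since each step is itself a global optimization problem, we ask: *for which objectives are finitely many steps enough, whatever the feasible set?*

We have not found this question in the literature. The works [4, 5, 10] establish convergence, and the usual finite termination theorems require a polyhedral feasible set or a sharp solution [2]. Some of our tools have earlier sources. The weights in Section 2 are modeled on the normalized Dinkelbach method [3]. For differentiable objectives and unit weight, the function (2.3) is, up to a constant, a smallest convex extension as in [1]. The curves in Section 4 are the expansion paths of consumer theory, where straight paths were studied by Gorman [6].

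Section 2 gives a local condition, necessary and sufficient for finite termination, for all strongly convex objectives. Section 3 treats termination in one step. Sections 4 and 5 classify the twice differentiable and the piecewise quadratic objectives for which the method is finite. Sections 6 and 7 contain control problems and examples.

**2. A condition for finite termination.** We study the problem
$$f(x)\to\max,\qquad x\in D\subset\mathbb R^n. \tag{2.1}$$
Throughout, $n\ge2$, $D$ is nonempty and compact, and $f:\mathbb R^n\to\mathbb R$ is strongly convex. Thus, for some $\gamma>0$,
$$f(z)\ge f(y)+\langle v,z-y\rangle+\gamma\|z-y\|^2\qquad\forall y,z,\ \ \forall v\in\partial f(y). \tag{2.2}$$
We translate $f$ so that its minimum is $f(0)=0$. For $c>0$, put $L_c=\{f\le c\}$ and $S_c=\{f=c\}$.

A *weight* is a positive continuous function $\omega$ on $\mathbb R^n\setminus\{0\}$, chosen independently of $D$. Define the finite convex function
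$$G_c(x)=\max\{\omega(v)\langle v,x-y\rangle : y\in S_c,\ v\in\partial f(y)\}. \tag{2.3}$$
We call $y$ *active* for $G_c(x)$ if it attains this maximum with some $v$. Since $y$ is a continuous function of $v\in\partial f(y)$, both $1/\|v\|$ and $1/\langle v,y\rangle$ are weights.

**ALGORITHM 2.1**

**STEP 1.** Take $x^0\in D\setminus\{0\}$ and put $k=0$.

**STEP 2.** Put $c_k=f(x^k)$. If $\max_D G_{c_k}\le0$, stop.

**STEP 3.** Let $x^{k+1}$ be any maximizer of $G_{c_k}$ on $D$. Increase $k$ by one and return to Step 2.

For $\omega\equiv1$, we have $\max_DG_{c_k}=\Theta(x^k)$ in the notation of [5], and this is Algorithm 4.1 of that paper. A *run* is any sequence that Algorithm 2.1 can produce. The method is *finite* if every run on every compact set stops.

By (2.2), $G_c\le0$ on $L_c$. If $x\notin L_c$ and $y$ is its projection on $L_c$, then $y\in S_c$ and $x-y$ is a positive multiple of some $v\in\partial f(y)$. Hence, for $c$ in a compact subset of $(0,\infty)$, there are $\alpha_1,\alpha_2>0$ with
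$$\alpha_1\operatorname{dist}(x,L_c)\le G_c(x)\le\alpha_2(f(x)-c)\qquad\forall x\notin L_c. \tag{2.4}$$
So the values $c_k$ increase strictly, and a run stops exactly when it reaches a global maximizer. If a run is infinite and $x^*$ solves (2.1), then $\alpha_1\operatorname{dist}(x^*,L_{c_k})\le\alpha_2(c_{k+1}-c_k)\to0$, and so $c_k\to f(x^*)$. This is the convergence argument of [5].

Let $x\ne0$, and let $\Pi$ be a linear subspace containing $x$. We say that *condition $C(x,\Pi)$* holds if there are a neighborhood $U$ of $x$ and a number $c'\in(0,f(x))$ such that
$$G_c(z)\le G_c(x)\qquad\forall z\in U\cap\Pi\cap S_{f(x)},\ \ \forall c\in(c',f(x)). \tag{2.5}$$
We write $C(x)$ for $C(x,\mathbb R^n)$.

**LEMMA 2.2.** *Suppose that $C(x,\Pi)$ fails. Then there is a sequence $x^k\to x$ in $\Pi\setminus\{0\}$ such that, on the compact set*
$$D=\operatorname{conv}\big(X\cup(x-X)\big),\qquad X=\{x,x^0,x^1,\dots\}, \tag{2.6}$$
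*each $G_{f(x^k)}$ has a positive maximum, attained only at $x^{k+1}$. In particular, the only run from $x^0$ is infinite.*

**PROOF.** Put $c^*=f(x)$. Call $(c,z)$ *bad for $U$* if $0<c<c^*$, $z\in U\cap\Pi\cap S_{c^*}$ and $G_c(z)>G_c(x)$. By hypothesis, every neighborhood of $x$ has bad pairs with $c$ arbitrarily close to $c^*$.

Take an open ball $U_0$ centered at $x$ such that $f(x-z)<c^*/2$ for $z\in U_0$. Choose $(c_0,z^0)$ bad for $U_0$, with $c_0>c^*/2$ so close to $c^*$ that the point $x^0$ of $[0,x]\cap S_{c_0}$ lies in $U_0$.

Given $(c_k,z^k)$ bad for $U_k$, choose $\theta_k$ with
$$0<G_{c_k}(x)<\theta_k<G_{c_k}(z^k).$$
Let $U_{k+1}$ be an open ball centered at $x$, with at most half the radius of $U_k$, on which $G_{c_k}<\theta_k$. Choose $(c_{k+1},z^{k+1})$ bad for $U_{k+1}$, with $c_{k+1}>c_k$ so close to $c^*$ that the point $x^{k+1}$ of $[0,z^k]\cap S_{c_{k+1}}$ satisfies
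$$x^{k+1}\in U_k,\qquad G_{c_k}(x^{k+1})>\theta_k.$$

The point $x$ and the points $x^j$ with $j\ge k+2$ lie in $U_{k+1}$, where $G_{c_k}<\theta_k$. The set $x-X$ and the points $x^j$ with $j\le k$ lie in $L_{c_k}$, where $G_{c_k}\le0$. By convexity, $x^{k+1}$ is the only maximizer of $G_{c_k}$ on $D$. $\square$

**THEOREM 2.3.** *The method with weight $\omega$ is finite if and only if $C(x)$ holds for every $x\ne0$.*

**PROOF.** Necessity. This is Lemma 2.2.

Sufficiency. Suppose that a run is infinite. Then $c_k$ increases strictly to $c^*=\max_Df$, and $x^{k+1}\to x\in D\cap S_{c^*}$ along a subsequence. Define $\lambda_k>1$ by $z^k=\lambda_kx^{k+1}\in S_{c^*}$. Then $z^k\to x$ along the same subsequence. Since $G_{c_k}(0)\le0<G_{c_k}(x^{k+1})$, convexity and $C(x)$ give
$$G_{c_k}(x^{k+1})<\lambda_kG_{c_k}(x^{k+1})\le G_{c_k}(z^k)\le G_{c_k}(x)$$
for large $k$ in the subsequence. This contradicts the choice of $x^{k+1}$. $\square$

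**3. Termination in one step.** No differentiability is assumed in this section.

**THEOREM 3.1.** *The following are equivalent:*

(a) *every $L_c$ is a positive multiple of $L_1$;*

(b) *for $\omega\equiv1$, every run on every compact set stops after at most one step;*

(c) *for some weight, every run on every compact set stops after at most one step.*

**PROOF.** Assume (a). Then $f=\phi\circ p$, where $p$ is the gauge of $L_1$ and $\phi$ is convex and strictly increasing. Let $c=\phi(r)$, $p(x)>r$ and $y\in S_c$. Since $p(y+t(x-y))\le r+t(p(x)-r)$ for $t\in[0,1]$,
$$\max_{v\in\partial f(y)}\langle v,x-y\rangle=f'(y;x-y)\le\phi'_+(r)(p(x)-r),$$
with equality at $y=rx/p(x)$. Thus, outside $L_c$, $G_c$ is a strictly increasing function of $f$. This proves (b), and (b) implies (c).

Assume (c). Let $c=f(x^0)<f(z)<f(z')$. Then $G_c(z)<G_c(z')$, since otherwise $x^1=z$ would be a permitted, nonoptimal step on $\operatorname{conv}\{x^0,z,z'\}$. By continuity, $G_c$ is constant on every level surface above $c$.

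Fix $c<c_1<c_2$, and let $s_i$ be the value of $G_c$ on $S_{c_i}$. Then $0<s_1<s_2$, and $L_{c_i}=\{G_c\le s_i\}$ is defined by the inequalities
$$\langle v,x\rangle\le b_i(y,v):=\langle v,y\rangle+s_i/\omega(v),\qquad y\in S_c,\ v\in\partial f(y).$$
Put $\theta=s_1/s_2$, and take $\varepsilon>0$ with $L_c\subset\varepsilon L_{c_2}$. Then $0\le\langle v,y\rangle\le\varepsilon b_2$, whence $\theta b_2\le b_1\le(\theta+\varepsilon)b_2$. Therefore
$$\theta L_{c_2}\subset L_{c_1}\subset(\theta+\varepsilon)L_{c_2}.$$
As $c\to0$, we may let $\varepsilon\to0$. Passing to a limit point of $\theta$ gives (a). $\square$

**4. Twice differentiable objectives.** Let $f$ be differentiable. Then $f'$ is a homeomorphism of $\mathbb R^n$. For a unit vector $w$, define the *normal curve*
$$\eta_w(t)=(f')^{-1}(tw),\qquad t\ge0. \tag{4.1}$$
By strict monotonicity of $f'$, the function $\langle w,\eta_w(t)\rangle$ increases strictly. Hence $f(\eta_w(t))$ increases strictly from $0$ to $\infty$. We write $y(c,w)$ for the point of this curve on $S_c$. It is the only point of $S_c$ with outer normal $w$, and it is continuous in $c$.

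**LEMMA 4.1.** *Let $f$ be differentiable and $c>0$. For almost every unit vector $w$, all points $x\notin L_c$ for which $y(c,w)$ is active for $G_c(x)$ lie on one ray from $y(c,w)$.*

**PROOF.** For $s>0$, the set $K_s=\{G_c\le s\}$ is convex, and it is compact by (2.4). Its support function is differentiable almost everywhere [7, Section 25]. So, for almost every $w$, the function $\langle w,\cdot\rangle$ has a unique maximizer on $K_s$ for every rational $s>0$. Fix such a $w$, and put
$$y=y(c,w),\qquad \ell(z)=\omega(f'(y))\langle f'(y),z-y\rangle.$$

Suppose that $y$ is active for $G_c(x)>0$. We have $\ell\le G_c$, with equality at $y$ and at $x$, so $\ell=G_c$ on $[y,x]$. For rational $s\in(0,G_c(x))$, the point of $[y,x]$ at which $\ell=s$ therefore belongs to $K_s\subset\{\ell\le s\}$. It is thus the unique maximizer of $\langle w,\cdot\rangle$ on $K_s$. Any two such segments $[y,x]$ consequently share a point other than $y$. $\square$

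**LEMMA 4.2.** *Let $f$ be differentiable. Suppose that, for some weight, $C(x,\Pi)$ holds for every $x\ne0$ and every two-dimensional subspace $\Pi\ni x$. Then, for almost every $w$, each $t^*>0$ is the right end of a nondegenerate interval on which $\eta_w$ is straight.*

**PROOF.** Let $x=y(c^*,w)$, and let $\tau_1,\dots,\tau_{n-1}$ be a basis of $w^\perp$. The subspace $\Pi_i$ spanned by $x$ and $\tau_i$ meets $S_{c^*}$ in a $C^1$ curve with tangent $\tau_i$ at $x$.

Take $c<c^*$ so close to $c^*$ that (2.5) applies to all the $\Pi_i$, and let $y$ be active for $G_c(x)$. The corresponding affine function $\ell$ satisfies
$$\ell(z)\le G_c(z)\le G_c(x)=\ell(x)$$
for $z$ near $x$ on each of these curves. Hence $f'(y)$ is orthogonal to every $\tau_i$. It is a positive multiple of $w$, because $\langle f'(y),x-y\rangle>0$ and $\langle w,x-y\rangle>0$. We have shown that, for every $w$ and $c^*$, there is $\delta\in(0,c^*)$ such that
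$$y(c,w)\text{ is active for }G_c\big(y(c^*,w)\big)\qquad\forall c\in(c^*-\delta,c^*). \tag{4.2}$$

Now let $w$ satisfy the conclusion of Lemma 4.1 for all rational $c>0$, and write $y(c)=y(c,w)$. Fix $c^*$ and $c_1\in(c^*-\delta,c^*)$. Apply (4.2) at both $c^*$ and $c_1$. By Lemma 4.1, the points $y(c)$, $y(c_1)$, $y(c^*)$ are collinear for all rational $c<c_1$ close to $c_1$. By continuity, rationality is not needed. Thus the continuous function
$$c\mapsto\frac{y(c^*)-y(c)}{\langle w,\,y(c^*)-y(c)\rangle},\qquad c^*-\delta<c<c^*,$$
is constant on a left neighborhood of each point. Such a function is constant, so the curve is straight on $(c^*-\delta,c^*]$. $\square$

We call $f$ *ellipsoidal* if $f(x)=\phi(\langle Hx,x\rangle)$, where $H$ is symmetric positive definite and $\phi$ is increasing. "Twice differentiable" means that $f'$ is differentiable everywhere. Continuity of $f''$ is not assumed.

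**THEOREM 4.3.** *For a twice differentiable $f$, the following are equivalent:*

(a) *$f$ is ellipsoidal;*

(b) *for $\omega\equiv1$, every run on every compact set stops after at most one step;*

(c) *for some weight, the method is finite;*

(d) *for some weight, $C(x,\Pi)$ holds for every $x\ne0$ and every two-dimensional subspace $\Pi\ni x$.*

**PROOF.** Theorem 3.1 gives (a)⇒(b), the implication (b)⇒(c) is trivial, and Lemma 2.2 gives (c)⇒(d).

Assume (d). By (2.2), $f''$ is positive definite and $(f')^{-1}$ is Lipschitz continuous. Hence the normal curves are differentiable, with
$$\eta_w'(t)=f''(\eta_w(t))^{-1}w\ne0. \tag{4.3}$$
Take $w$ as in Lemma 4.2 and $t^*>0$. Let $[t_0,t^*]$ be the largest interval ending at $t^*$ on which $\eta_w$ is straight. If $t_0>0$, then $\eta_w$ is also straight on some $[t_0-\delta,t_0]$. Both segments pass through $\eta_w(t_0)$ and are parallel to $\eta_w'(t_0)$, which contradicts the choice of $t_0$.

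So $\eta_w$ lies on the line through $0$ with direction $\eta_w'(0)=H^{-1}w$, where $H=f''(0)$. In other words, $H\eta_w(t)$ is parallel to $w$. By continuity, this holds for all $w$. Every point lies on a normal curve, so $f'(y)$ is parallel to $Hy$ for every $y$. Therefore $f$ is constant on each of the connected surfaces $\langle Hy,y\rangle=\text{const}$, and (a) follows. $\square$

**COROLLARY 4.4.** *Let $f$ be twice differentiable and not ellipsoidal. For every weight and every $N\ge3$, there is a polygon with $N$ vertices on which the only run from a suitable vertex visits all $N$ vertices.*

**PROOF.** By Theorem 4.3, Lemma 2.2 applies with a two-dimensional $\Pi$. Each $x^k$, $k\ge1$, is the only maximizer of a convex function on the set (2.6), and hence is an extreme point of it. Take $\operatorname{conv}\{x^1,\dots,x^N\}$ and start at $x^1$. $\square$

**5. Piecewise quadratic objectives.** In this section $\omega\equiv1$, and $f$ need not be differentiable. Suppose that $\mathbb R^n$ is the union of finitely many convex polyhedra $P_i$ with nonempty interiors, and that $f$ agrees on $P_i$ with
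$$q_i(y)=m_i+\langle H_i(y-a_i),y-a_i\rangle. \tag{5.1}$$
The symmetric matrices $H_i$ are positive definite by (2.2). The *center* $a_i$ need not belong to $P_i$. Put
$$m(x)=\min\{m_i:x\in P_i\}.$$
For $x\ne0$ we have $m(x)<f(x)$. Otherwise $x=a_i$ whenever $x\in P_i$, and $x$ would minimize $f$.

We say that *condition $M(x)$* holds if, for some $i$,
$$m_i=m(x),\qquad x+t(a_i-x)\in P_i\ \text{ for all small }t\ge0. \tag{5.2}$$
This depends only on which pieces contain $x$ and which of their constraints are active there. So there are only finitely many cases to check.

**THEOREM 5.1.** *For a piecewise quadratic $f$, the method with $\omega\equiv1$ is finite if and only if $M(x)$ holds for every $x\ne0$.*

**PROOF.** Fix $x\ne0$, and put $c^*=f(x)$ and $m=m(x)$. Take an open ball $V$ centered at $x$ on which $f>m$ and which meets only the pieces containing $x$. We may assume that each of these pieces coincides in $V$ with $x+T_i$, where $T_i$ is its tangent cone at $x$.

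The function $\psi=\sqrt{f-m}$ is convex on $V$. Indeed, on each piece it equals $\sqrt{q_i-m}$, which is convex because $m_i\ge m$. Along a segment, its derivative can only jump upward, as that of $f$ does. Consequently, for $c<c^*$, $y\in V\cap S_c$ and $z\in V\cap S_{c^*}$,
$$f'(y;z-y)=2\sqrt{c-m}\;\psi'(y;z-y)\le\rho(c):=2\sqrt{c-m}\,\big(\sqrt{c^*-m}-\sqrt{c-m}\big). \tag{5.3}$$
Equality holds exactly when $\psi$ is affine on $[y,z]$.

If $y$ is active for $G_c(z)$, then $\gamma\|z-y\|^2<c^*-c$ by (2.2). So $y\in V$ when $z$ is near $x$ and $c$ is near $c^*$. Thus there are a neighborhood $U\subset V$ of $x$ and $c'<c^*$ such that
$$G_c(z)\le\rho(c)\qquad\forall z\in U\cap S_{c^*},\ \ \forall c\in(c',c^*). \tag{5.4}$$
On the other hand, let $z\in V\cap S_{c^*}$, and suppose that a piece $P_i$ with $m_i=m$ contains a nondegenerate initial part of $[z,a_i]$. Near $z$, the function $\psi$ is affine and strictly decreasing along this segment. Hence
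$$G_c(z)\ge\rho(c)\qquad\text{for all }c<c^*\text{ close enough to }c^*. \tag{5.5}$$

Sufficiency. If $M(x)$ holds, then (5.5) applies to $z=x$. With (5.4), this gives $C(x)$. Now use Theorem 2.3.

Necessity. Suppose that $C(x)$ holds for all $x\ne0$. Let $F$ be the finite set consisting of the vertices of the $P_i$ and the minimizers of $f$ on the $P_i$.

*Case 1: $x\notin F$.* Choose $P_i\ni x$ with $m_i=m$. The point $x$ is neither a local minimizer nor a local maximizer of $f$ on $P_i$. So every ball about $x$ contains interior points of $P_i$ with $f<c^*$ and with $f>c^*$, and hence a point $z\in S_{c^*}\cap\operatorname{int}P_i$.

By $C(x)$ and (5.5), $G_c(x)\ge G_c(z)\ge\rho(c)$ for such a $z$ near $x$ and for $c$ close to $c^*$. By the equality case of (5.3), $\psi$ is affine on $[y,x]$ for some $y\in V\cap S_c$. This segment lies in one piece $P_j\ni x$. On its line, $q_j-m$ is the square of a nonconstant affine function, which vanishes at a point of the ray from $x$ through $y$. Since $q_j\ge m_j\ge m$, that point is $a_j$, and $m_j=m$. This is $M(x)$.

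*Case 2: $x\in F\setminus\{0\}$.* Put
$$I=\{i:x\in P_i,\ m_i=m\},\qquad d_i=a_i-x,\qquad R=\bigcup_{i\in I}T_i,\qquad \Delta=c^*-m.$$
Then $\langle H_id_i,d_i\rangle=\Delta$ for $i\in I$. For $\xi\in T_i$, $i\in I$, define
$$\sigma(\xi)=-2\langle H_id_i,\xi\rangle,\qquad W(\xi)=\langle H_i\xi,\xi\rangle-\frac{\sigma(\xi)^2}{4\Delta}. \tag{5.6}$$
These functions are well defined and continuous on $R$, because $f(x+t\xi)=c^*+t\sigma(\xi)+t^2\langle H_i\xi,\xi\rangle$ for small $t\ge0$. On $T_i$, the value $W(\xi)$ is the squared $H_i$-distance from $\xi$ to the line $\mathbb Rd_i$. As $n\ge2$, there is $\kappa>0$ such that the closed set $Z=\{\xi\in R:W(\xi)=\kappa\}$ is nonempty.

Suppose that $M(x)$ fails, that is, $d_i\notin T_i$ for all $i\in I$. Each $\xi\in Z\cap T_i$ has the form $\xi^\perp+sd_i$, with $\xi^\perp$ bounded and $\sigma(\xi)=-2\Delta s$. Since $T_i$ is a closed cone not containing $d_i$, the numbers $s$ are bounded above. So the sublevel sets of $\sigma$ on $Z$ are compact, and $\sigma$ attains its minimum over $Z$ at some $\xi\ne0$.

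For small $\varepsilon>0$, the point $x+\varepsilon\xi$ lies in $V\setminus F$, and $m(x+\varepsilon\xi)=m$. By Case 1, there is $i\in I$ such that $(1-t)\varepsilon\xi+td_i\in T_i$ for small $t\ge0$. Hence $\xi+sd_i\in T_i$ for small $s\ge0$. For $s>0$, these points belong to $Z$ and have a smaller value of $\sigma$ than $\xi$. This is a contradiction. $\square$

**6. Optimal control problems.** Algorithm 5.2 of [5] maximizes a terminal functional $f(x(t_1))$ over a linear control system. It is Algorithm 2.1, with $\omega\equiv1$, applied to the reachable set. By Theorem 4.3, it needs at most one step when $f$ is ellipsoidal. For other smooth functionals, very simple systems prevent termination.

**THEOREM 6.1.** *Let $f$ be twice differentiable and not ellipsoidal.*

(a) *For every weight, there is a system*
$$\dot x=B(t)u,\qquad 0\le u\le1,\qquad x(0)=\bar x,\qquad t\in[0,t_1], \tag{6.1}$$
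*with a scalar control and continuous $B$, for which the only run from a suitable initial control is infinite.*

(b) *If $f\in C^3$ and $\omega\equiv1$, there are $\bar x$ and $r>0$ such that, for the system*
$$\dot x=u,\qquad\|u\|\le r,\qquad x(0)=\bar x,\qquad t\in[0,1], \tag{6.2}$$
*every run from every nonoptimal control is infinite.*

**PROOF.** (a) By Theorem 4.3, Lemma 2.2 applies with a two-dimensional $\Pi$. The set $D$ in (2.6) is then a centrally symmetric plane convex body with countably many extreme points. Apart from these points, its boundary consists of edges, which occur in opposite pairs.

Choose one edge vector $e_j$ from each pair. Then $\sum\|e_j\|<\infty$, and the bodies $D$ and $\sum_j[0,e_j]$ have the same length measure. This measure determines a plane convex body up to translation [8, Section 8.1], so $D=\bar x+\sum_j[0,e_j]$ for some $\bar x$.

Choose consecutive intervals $I_j$ of finite total length $t_1$ with $\|e_j\|/|I_j|\to0$. Let $\beta_j$ be the triangular function with base $I_j$ and integral one. Then $B=\sum_j\beta_je_j$ is continuous on $[0,t_1]$, and $D$ is the reachable set of (6.1).

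(b) By the last paragraph of the proof of Theorem 4.3, some normal curve $\eta=\eta_w$ is not straight. This curve is of class $C^2$, so $\eta'(t^*)$ and $\eta''(t^*)$ are linearly independent for some $t^*>0$. Put $x=\eta(t^*)$. By Taylor's formula,
$$(x-\eta(t))\wedge\eta'(t)=\tfrac12(t^*-t)^2\,\eta''(t^*)\wedge\eta'(t^*)+o\big((t^*-t)^2\big).$$
So there is $\delta\in(0,t^*)$ such that
$$x-\eta(t)\text{ is not parallel to }\eta'(t)\qquad\forall t\in(t^*-\delta,t^*). \tag{6.3}$$

Put $\bar x=x-rw$. The reachable set $D$ of (6.2) is the ball with center $\bar x$ and radius $r$. For $z\in D$, we have $\langle w,z-x\rangle\le-\|z-x\|^2/(2r)$. If $\Lambda$ bounds $\|f''\|$ near $x$, it follows that
$$f(z)\le f(x)-\frac12\Big(\frac{t^*}{r}-\Lambda\Big)\|z-x\|^2$$
for small $r$. Take $r$ so small that $x$ is the only maximizer of $f$ on $D$ and $f>f(\eta(t^*-\delta))$ on $D$.

Suppose that a step from a level $c<f(x)$ lands at $x$, and let $y$ be active for $G_c(x)$. Then $x$ maximizes $\langle f'(y),\cdot\rangle$ on $D$. Hence $y=\eta(t)$ for some $t$, and $t\in(t^*-\delta,t^*)$ because $f(y)=c$. Also, $y$ maximizes $\langle f'(y),x-y\rangle$ on $S_c$, so the multiplier rule shows that $f''(y)(x-y)$ is parallel to $w$. By (4.3), this contradicts (6.3). Thus no run reaches $x$. $\square$

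**7. Examples.** Table 7.1 applies the results to some objectives, with $\omega\equiv1$.

TABLE 7.1.

| No. | Objective | Behavior over all compact sets |
|---|---|---|
| 1 | $\lVert x\rVert^2$ | At most one step |
| 2 | $\lVert x\rVert^2+\lVert x\rVert_1^2$ | At most one step |
| 3 | $\lVert x\rVert^2+\varepsilon x_1^4$, $\varepsilon>0$ | Not finite |
| 4 | $\lVert x\rVert^2+2\alpha(x_1-1)_++\beta(x_1-1)_+^2$, $\alpha\ge0$, $\beta>-1$ | Finite if and only if $(1+\alpha)^2\le1+\beta$ |
| 5 | Positive definite quadratic plus a nonaffine convex polyhedral function | Not finite |

Rows 1 and 2 follow from Theorem 3.1. Row 1 covers all three test problems of [5]. Row 3 follows from Theorem 4.3, and no weight changes the answer.

In row 4, the pieces are $P_1=\{x_1\le1\}$ and $P_2=\{x_1\ge1\}$, with
$$m_1=0,\qquad m_2=1-\frac{(1+\alpha)^2}{1+\beta}.$$
Both centers lie in the interior of $P_1$. So $M(x)$ holds on the common boundary exactly when $m_1\le m_2$. For $\alpha=0$ and $\beta>0$, the objective has a Lipschitz gradient and is not ellipsoidal, yet the method is finite. Hence twice differentiability in Theorem 4.3 cannot be replaced by Lipschitz continuity of $f'$.

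In row 5, $f=\max_iq_i$, where the distinct quadratics $q_i$ have the same matrix $H$. Since $n\ge2$, some $x\ne0$ lies in two pieces. Suppose that (5.2) holds with index $i$, and let $P_j$ be another piece containing $x$. The affine function $q_i-q_j$ vanishes at $x$ and is nonnegative on $P_i$, so it is nonnegative at $a_i$. As $a_i\ne a_j$, this gives $m_i\ge q_j(a_i)>m_j$, contrary to $m_i=m(x)$.

**8. Conclusions.** For strongly convex objectives on $\mathbb R^n$, $n\ge2$, and exactly solved subproblems, we have obtained the following.

(1) Finite termination on all compact sets is equivalent to the local condition (2.5). Termination in one step is equivalent to homothety of the level sets about the minimizer.

(2) For a twice differentiable objective, either it is ellipsoidal and one step always suffices, or every weighted version of the method runs forever on some linear control problem.

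(3) For a piecewise quadratic objective and unit weight, finite termination is decided by condition (5.2) on the centers and minima of the pieces.
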